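\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pr}{{\mathbb P}}
\newcommand{\ep}{{\mathbb E}}
\DeclareMathOperator{\var}{Var}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\vc}[1]{{\boldsymbol #1}}
\newcommand{\wh}{\widehat}
\newcommand{\Perr}{\pr({\rm err})}
\newcommand{\Psuc}{\pr({\rm suc})}
\newcommand{\ee}{\mathrm{e}}

\title{A short proof of the small error bounds\\ for tropical group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider tropical group testing, in which every item has a level and a pooled test reports the smallest level present. Paligadu, Johnson and Aldridge found a number of Bernoulli tests above which their tropical DD algorithm recovers all the levels, together with a converse that matches it for dense problems. We give short, self-contained proofs of both results. Achievability follows from a single binomial generating function, evaluated at two points. The converse follows from Chebyshev's inequality and an injection, and requires no analysis of the non-defective items. The proofs hold under weaker scaling assumptions, give explicit finite bounds, and show that below the converse bound the error probability of every algorithm tends to one.
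\end{abstract}

\section{Introduction}

\subsection{Classical and tropical group testing}

In group testing, one looks for $K$ defective items among $N$ by testing pools of items. The classical model goes back to Dorfman \cite{dorfman} and is surveyed in \cite{survey}; there a test says only whether its pool contains a defective. In the tropical model of Wang, Gabrys and Vardy \cite{wang}, each defective also has a level, which stands for the cycle threshold value in a PCR test, and a test returns the smallest level in its pool.

Paligadu, Johnson and Aldridge \cite{pja} extended the DD (`definite defectives') algorithm of Aldridge, Baldassini and Johnson \cite{abj} to this model. Their main theorem \cite[Theorem 6.1]{pja} states that, with $d$ levels and a Bernoulli design, tropical DD succeeds with probability tending to $1$ when
\begin{equation} \label{eq:headline}
T \geq (1+\delta) \max\{T_\infty, T_d, \dots, T_1\}
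\end{equation}
tests are used; the terms are defined in \eqref{eq:thresholds} below. They also give converses for $T \leq (1-\delta)\max\{T_d, \dots, T_1\}$. In that range the error probability of tropical DD tends to $1$, and that of any algorithm stays bounded away from $0$ \cite[Theorems 7.1 and 7.4]{pja}.

\subsection{Earlier proofs}

The reason that DD works was identified in \cite{abj}. Few non-defectives `intrude', by escaping all the negative tests, so each defective is likely to have a test free of intruders and of other defectives. For $d=1$, the proof in \cite{abj} goes through an exact formula for the error probability. Scarlett and Johnson \cite{sj}, who also allow noise, apply Chernoff bounds to the numbers of tests of each type and Markov's inequality to the number of intruders, and then condition on all these counts. The tropical proof in \cite[Section 6]{pja} takes six lemmas. These find the joint multinomial law of the test counts and two conditional binomial laws, and then average one against another.

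The usual algorithm-independent converse \cite{capacity, cghl, pja} exchanges a masked defective with an intruding non-defective to obtain a second explanation of the outcomes. One must therefore show that items of both kinds exist. In \cite{pja} this takes eight lemmas: four on an inclusion--exclusion sum and four on the non-defectives.

\subsection{Our contributions}

We base everything on one statistic, the number $M_j$ of tests that are `private' to item $j$. This count is familiar for defective items \cite{abj,pja}. We use it for every item.

For achievability (Theorem \ref{thm:ach}), we keep the two-stage picture of \cite{abj}, but bound the conditional probability of error by a sum in which each term depends on a single $M_j$. Linearity of expectation then finishes the argument. We never count the negative tests, and we need neither a joint distribution nor a concentration inequality.

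For the converse (Theorem \ref{thm:conv}), we replace the exchange argument by an injection. It shows that, for any design and any algorithm, the probability of decoding correctly while some level-$r$ item is masked is at most $K_r/(N-K+1)$, where $K_r$ is the number of items at level $r$. Intruders play no part. This gives both converses of \cite{pja} at once, and improves `bounded away from $0$' to `tends to $1$', which is the form announced in the introduction of that paper.

Sections \ref{sec:notation} and \ref{sec:algo} set up the model and the algorithm. Section \ref{sec:ach} proves achievability and Section \ref{sec:conv} proves the converse. No result from the cited papers is used in the proofs.

\section{Notation and tropical model} \label{sec:notation}

We follow the notation of \cite{pja}. Item $i \in \{1, \dots, N\}$ has level $U_i \in \{1, \dots, d, \infty\}$, and is defective if $U_i < \infty$. For $1 \leq r \leq d$, let $\KK_r$ be the set of items at level $r$ and $K_r$ its size, and put $K = K_1 + \dots + K_d$. The vector $\vc{U}$ is uniformly distributed among those with these prescribed sizes. An empty level never occurs as an outcome and can be deleted, so we assume each $K_r \geq 1$.

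The design is a $T \times N$ binary matrix $\vc{x}$, independent of $\vc{U}$, and test $t$ contains item $i$ when $x_{ti}=1$. Its outcome is
\[ Y_t = \min\{U_i : x_{ti} = 1\}, \]
with $\min \emptyset = \infty$. In a Bernoulli design the entries are independent, and each equals $1$ with probability $p = \nu/K < 1$. An algorithm computes an estimate $\wh{\vc{U}}$ from $\vc{x}$ and $\vc{Y}$, and we write $\Psuc = 1 - \Perr = \pr(\wh{\vc{U}} = \vc{U})$.

Let $\psi_r = (1-p)^{K_1 + \dots + K_r}$, and define
\begin{equation} \label{eq:thresholds}
T_\infty = \frac{K}{\nu \psi_d} \ln \frac{N}{K}, \qquad
T_r = \frac{K}{\nu \psi_r} \ln K_r, \qquad
\lambda_r = p \psi_r T .
\end{equation}
In all limits, $d$, $\nu > 0$ and $\delta > 0$ are fixed, while $K \to \infty$ and $N/K \to \infty$. This includes the regime $K \simeq N^\alpha$, $K_r \simeq \theta_r K$, with $0 < \alpha < 1$, considered in \cite{pja}.

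\begin{definition} \label{def:private}
Fix a level $r \leq d$, and let $S = \KK_1 \cup \dots \cup \KK_r$. For any item $j$, inside or outside $S$, a test is \emph{private} to $j$ if it contains $j$ and no item of $S \setminus \{j\}$. Write $M_j$ for the number of such tests, and call $j$ \emph{masked} if $M_j = 0$.
\end{definition}

These notions depend on $r$, but we only ever work with one level at a time. In a Bernoulli design with $\vc{U}$ fixed, each test is private to $j$ independently with probability $p(1-p)^{|S \setminus \{j\}|} \geq p\psi_r$. So for every item $j$,
\begin{equation} \label{eq:pgf}
\ep\, z^{M_j} \leq \big(1 - (1-z) p \psi_r\big)^T \leq \ee^{-(1-z)\lambda_r} \qquad (0 \leq z \leq 1).
\end{equation}
We take $0^0 = 1$ throughout, so the case $z=0$ says that $j$ is masked with probability at most $\ee^{-\lambda_r}$.

\section{Description of the tropical DD algorithm} \label{sec:algo}

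The algorithm of \cite{pja} runs as follows.
\begin{enumerate}
\item For each tested item $j$, compute $\mu_j = \max\{Y_t : x_{tj} = 1\}$.
\item Whenever a test with outcome $r < \infty$ contains exactly one item $i$ with $\mu_i = r$, set $\wh U_i = r$.
\item Set $\wh U_i = \infty$ for all other items.
\end{enumerate}

\begin{lemma} \label{lem:dd}
Let $E_r$ be the event that, for some $i \in \KK_r$, every test private to $i$ contains a masked item from outside $S$. If none of $E_1, \dots, E_d$ occurs, then tropical DD succeeds.
\end{lemma}

\begin{proof}
Each item $j$ in test $t$ has $Y_t \leq \mu_j \leq U_j$. A test with outcome $r < \infty$ contains an item of level $r$, and this item therefore has $\mu_j = r$. So every value assigned in step 2 is correct, and it remains to check that each defective is assigned one.

Let $i \in \KK_r$. As $E_r$ does not occur, $i$ has a private test $t$ whose other items, which all lie outside $S$, are unmasked. Each such item $j$ appears in a test disjoint from $S$, so $\mu_j > r$. Since $Y_t = r$, step 2 sets $\wh U_i = r$.
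\end{proof}

\section{Analysis of tropical DD: achievability} \label{sec:ach}

We now prove the main theorem of \cite{pja}.

\begin{theorem} \label{thm:ach}
For a Bernoulli design with $p = \nu/K$ and
\[ T \geq (1+\delta) \max\{T_\infty, T_d, \dots, T_1\}, \]
the error probability of tropical DD tends to $0$.
\end{theorem}

\subsection{Finding defectives}

The theorem comes from the following bound, which holds for all problem sizes.

\begin{lemma} \label{lem:bound}
With a Bernoulli design, tropical DD satisfies
\[ \Perr \leq \sum_{r=1}^d \big( pN\lambda_r + \ee K_r \big)\, \ee^{-\lambda_r}. \]
\end{lemma}

\begin{proof}
Fix $\vc{U}$ and $r$. By Lemma \ref{lem:dd}, it is enough to bound $\pr(E_r)$ by the $r$th summand. That summand exceeds $1$ if $\lambda_r < 1$, so assume $\lambda_r \geq 1$ and put $z = 1/\lambda_r$. Let $G$ be the number of masked items outside $S$.

Reveal the columns of $\vc{x}$ indexed by $S$, and then the rows of those tests that contain no item of $S$. Call this information $\FF$. It determines every $M_j$, and so determines which items are masked. Given $\FF$, the unrevealed entries are still independent Bernoulli$(p)$ variables, since the choice of rows depended only on the columns in $S$.

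In a test private to $i \in \KK_r$, all entries outside $S$ are unrevealed. So, given $\FF$, each of these $M_i$ tests independently contains one of the $G$ masked items with probability at most $pG$. A union bound over $i$ gives
\begin{equation} \label{eq:key}
\pr(E_r \mid \FF) \;\leq\; \min\bigg\{1, \sum_{i \in \KK_r} (pG)^{M_i} \bigg\} \;\leq\; \frac{pG}{z} + \sum_{i \in \KK_r} z^{M_i} .
\end{equation}
In the last step, the first term suffices when $pG \geq z$, and the second suffices when $pG < z$.

Now take expectations. By \eqref{eq:pgf} at $0$ we have $\ep G \leq N \ee^{-\lambda_r}$, and by \eqref{eq:pgf} at $z$ we have $\ep\, z^{M_i} \leq \ee^{1 - \lambda_r}$. Hence $\pr(E_r) \leq (pN\lambda_r + \ee K_r)\, \ee^{-\lambda_r}$.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem \ref{thm:ach}]
Since $\psi_r \geq \psi_d$, the hypothesis gives
\[ \lambda_r \geq (1+\delta) \max\{\ln(N/K), \ln K_r\} \]
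for each $r$. Thus $\lambda_r \to \infty$, and both $N/K$ and $K_r$ are at most $\ee^{\lambda_r/(1+\delta)}$. As $pN = \nu N/K$, Lemma \ref{lem:bound} yields
\[ \Perr \leq \sum_{r=1}^d (\nu \lambda_r + \ee)\, \ee^{-\delta \lambda_r/(1+\delta)} \longrightarrow 0. \qedhere \]
\end{proof}

\begin{remark}
Inequality \eqref{eq:key} takes the place of the step in \cite{sj, pja} that applies Markov's inequality to the number of intruders and then conditions on that number. Such conditioning needs care, because it changes the law of $M_i$: a test private to $i$ cannot also rule out an intruder. (The proof of \cite[Lemma 6.7]{pja} uses the unconditional law at this point.) On the right of \eqref{eq:key}, $G$ and $M_i$ lie in separate terms, so their dependence does not matter.
\end{remark}

\section{Converse results} \label{sec:conv}

The next theorem contains both \cite[Theorem 7.1]{pja} and \cite[Theorem 7.4]{pja}.

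\begin{theorem} \label{thm:conv}
For a Bernoulli design with $p = \nu/K$ and
\[ T \leq (1-\delta) \max\{T_d, \dots, T_1\}, \]
the error probability of every algorithm tends to $1$, even if the algorithm knows $K_1, \dots, K_d$.
\end{theorem}

Fix a level $r$, and let $Z$ be the number of masked items in $\KK_r$. We show that $Z$ is unlikely to vanish, and that no algorithm is likely to succeed unless it does.

\subsection{Masked defectives}

The first step is the standard second moment bound for the coupon collector.

\begin{lemma} \label{lem:masked}
With a Bernoulli design, $\pr(Z = 0) \leq K_r^{-1} \exp\big(\lambda_r/(1-p)^2\big)$.
\end{lemma}

\begin{proof}
Fix $\vc{U}$. A test is private to a given $i \in \KK_r$ with probability $q = p\psi_r/(1-p) \leq p$, and it cannot be private to two items of $\KK_r$. So one such item is masked with probability $(1-q)^T$, and two are both masked with probability $(1-2q)^T \leq (1-q)^{2T}$. Hence $\var Z \leq \ep Z$, and Chebyshev's inequality gives
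\[ \pr(Z = 0) \leq \frac{1}{\ep Z} = \frac{(1-q)^{-T}}{K_r}. \]
Finally, $-\ln(1-q) \leq q/(1-q) \leq p\psi_r/(1-p)^2$.
\end{proof}

\subsection{Algorithm-independent bound}

Removing a masked defective leaves the outcomes unchanged, as was observed in \cite{abj}. When items are defective independently, it follows that the tests say nothing about a masked item; see \cite{linear} and \cite[Lemma 3.1]{bps}. The next lemma is a counterpart for fixed set sizes.

\begin{lemma} \label{lem:inject}
For any design and any algorithm,
\[ \pr\big(\wh{\vc{U}} = \vc{U} \text{ and } Z \geq 1\big) \leq \frac{K_r}{N-K+1}. \]
\end{lemma}

\begin{proof}
Fix $\vc{x}$, and any randomness used by the algorithm. Let $\Sigma$ be the set of possible values of $\vc{U}$, and let $\Sigma'$ be the set of vectors with one item fewer at level $r$ and one more at level $\infty$. Comparing multinomial coefficients gives $|\Sigma'|/|\Sigma| = K_r/(N-K+1)$.

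Suppose $\vc{u} \in \Sigma$ is decoded correctly and has a masked item of level $r$. Change the level of the first such item to $\infty$, to get $\vc{u}' \in \Sigma'$. Every test containing that item contains another of level at most $r$, so $\vc{u}'$ and $\vc{u}$ have the same outcomes. Running the algorithm on the outcomes of $\vc{u}'$ therefore returns $\vc{u}$. So the map $\vc{u} \mapsto \vc{u}'$ is injective, and there are at most $|\Sigma'|$ such vectors $\vc{u}$. Since $\vc{U}$ is uniform on $\Sigma$, the bound follows.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Adding the bounds of Lemmas \ref{lem:masked} and \ref{lem:inject}, we have for every $r$ that
\begin{equation} \label{eq:conv}
\Psuc \leq \frac{1}{K_r} \exp\left(\frac{\lambda_r}{(1-p)^2}\right) + \frac{K_r}{N-K+1}.
\end{equation}
The second term tends to $0$ because $N/K \to \infty$. Choose $r \leq d$ to maximise $T_r$. Then $\lambda_r \leq (1-\delta)\ln K_r$ and $p \to 0$, so the first term is at most $K_r^{-\delta + o(1)}$.

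It remains to see that $K_r \to \infty$. Some level $s$ has $K_s \geq K/d$, and $T_r \geq T_s$ gives $\ln K_r \geq (\psi_r/\psi_s) \ln K_s \geq \psi_d \ln(K/d)$. This tends to infinity, since $\psi_d \to \ee^{-\nu}$.
\end{proof}

\begin{remark} \label{rem:window}
For dense problems, the same two bounds locate the transition to within $O(K)$ tests. Suppose $K \simeq N^\alpha$ with $1/2 < \alpha < 1$, and $K_d \simeq \theta_d K$ with $\theta_d > 0$. Write $T = T_d + cK$, so that $\lambda_d = \ln K_d + c\nu\psi_d$. If $c \to +\infty$, then eventually $\lambda_r \geq \lambda_d \geq \ln K_d \geq 1$ for all $r$. As $\lambda \ee^{-\lambda}$ is decreasing for $\lambda \geq 1$, Lemma \ref{lem:bound} shows that tropical DD has
\[ \Perr \leq \frac{d \nu N \ln K_d}{K K_d} + \frac{\ee K}{K_d}\, \ee^{-c\nu\psi_d} \longrightarrow 0. \]
If $c \to -\infty$, then $\lambda_d/(1-p)^2 = \lambda_d + o(1)$, and \eqref{eq:conv} with $r = d$ shows that every algorithm has $\Psuc \leq \ee^{c\nu\psi_d + o(1)} + o(1) \to 0$.
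\end{remark}

\section{Discussion}

We have derived the achievability and converse theorems of \cite{pja} for tropical DD from the private test counts $M_j$. Achievability used only their individual distributions, and the converse used only their pairwise behaviour and a counting argument.

As in \cite{pja}, the term $T_\infty$ of \eqref{eq:headline} is absent from the converse, so these results do not determine the optimal number of Bernoulli tests when that term is the largest. It would also be of interest to treat near-constant column weight designs in the same way. Lemmas \ref{lem:dd} and \ref{lem:inject} apply to them unchanged, but Lemmas \ref{lem:bound} and \ref{lem:masked} rely on the independence of the matrix entries.

\end{document}
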